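# THE EXACT ORDER OF DISCRETE APPROXIMATIONS FOR LIPSCHITZ DIFFERENTIAL INCLUSIONS OF GOURSAT-DARBOUX TYPE IN DIMENSION $n\ge 2$

Claude

*Autonomous unpublished manuscript*

The four-point difference scheme with step $h$ is studied for Goursat-Darboux inclusions in $R^n$ with $C^{1,1}$ boundary data. The right-hand side is bounded, compact-valued and Lipschitz, and may depend on the first derivatives of the state. The discrete solution sets are shown to converge in the uniform Hausdorff distance at the rate $h^{\gamma}\log(1/h)$, where $\gamma=(n+3)/(2n+4)$. For every $n\ge2$ this exponent cannot be increased, even for convex-valued mappings. The same rate holds for the optimal value of a problem with locally Lipschitz cost and state constraint, at almost every feasible level of the constraint.

## 1. Introduction

Difference approximations are used in the control of distributed systems both to compute solutions and to find optimality conditions. For inclusions of Goursat-Darboux type with state constraints, Mahmudov [11] derived optimality conditions for a discrete model on a four-point stencil, and reached the continuous problem by a formal passage to the limit. This leaves open how well the discrete problem approximates the continuous one. The present article treats this question for the inclusion
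$$x_{t\tau}\in a(t,\tau,x,x_t,x_\tau),$$
whose difference analogue involves all three preceding nodes, as does the discrete model of [11].

Known results suggest order one. This is the order of Euler's scheme for convex-valued Lipschitz ordinary inclusions [7]; see [9, 15] for nonconvex values and [14] for state constraints. It is also the order for smooth Goursat problems without control [4]. Limit theorems for discretized hyperbolic control problems are given in [5], and a relaxation theorem for Goursat-Darboux systems in [13]. On the other hand, nonlinear dependence on $x_t,x_\tau$ is known to have effects without an ordinary analogue. It changes the optimality conditions [17], and convexity no longer guarantees the existence of an optimal control [6]. We know of no earlier error estimate for the solution sets in this case.

We prove that, for bounded Lipschitz mappings with compact values in $R^n$ and $C^{1,1}$ boundary data, the scheme has, up to logarithms, the order
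$$\gamma=\frac{n+3}{2n+4}=\frac12+\frac1{2(n+2)},\tag{1.1}$$
and that no higher order holds in this class when $n\ge2$. Thus the exact order is $5/8$ for $n=2$ and $3/5$ for $n=3$, and it tends to $1/2$ as $n$ grows. For $n=1$ we prove only the upper estimate, of order $2/3$.

The article consists of four parts. The first (Section 2) states the problem and gives two auxiliary lemmas.

The second part (Section 3) replaces a continuum of characteristics by $N=1/h$ of them. Random sampling would give the error $N^{-1/2}$. We balance the characteristics exactly in cells of size $\delta\approx N^{-1/(n+2)}$ in the space of $(t,\tau,x_t)$. A few new characteristics, steered by feedback, then reduce the remaining fluctuation to about $\sqrt{\delta/N}=N^{-\gamma}$. The proof borrows partial colouring [3, 16] and repeated halving [12] from discrepancy theory, a covariance inequality of the kind used in [1], and the smoothing of the continuity equation from [2].

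The third part (Section 4) derives the error estimate and applies it to state-constrained problems. The fourth (Section 5) constructs, for each $n\ge2$, one convex-valued inclusion on which the exponent (1.1) is attained.

## 2. Auxiliary facts and statement of the problem

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $L^1$ or $\ell^1$ norm, $u^1,\dots,u^n$ for coordinates, and $\preceq$ for the usual order of symmetric matrices. On $Q=[0,1]^2$ consider the problem
$$I(x)=\iint_Q g(t,\tau,x(t,\tau))\,dt\,d\tau\longrightarrow\inf,\tag{2.1}$$
$$x_{t\tau}\in a(t,\tau,x,x_t,x_\tau),\qquad x(t,0)=\alpha(t),\quad x(0,\tau)=\beta(\tau),\tag{2.2}$$
$$\varphi(t,\tau,x(t,\tau))\le\lambda,\qquad (t,\tau)\in Q.\tag{2.3}$$

*Condition 2.1.* There is $L\ge1$ with the following properties. The values of $a$ on $Q\times R^{3n}$ are nonempty compact subsets of the ball $\{|u|\le L\}\subset R^n$, and $a$ is $L$-Lipschitz in the Hausdorff metric. The derivatives $\alpha',\beta'$ are bounded by $L$ and $L$-Lipschitz, and $\alpha(0)=\beta(0)$.

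The letters $C,c$ denote positive constants depending only on $n$ and $L$, and also on $g,\varphi$ where these occur. For a bounded Borel function $u:Q\to R^n$ put
$$x[u]=\alpha(t)+\beta(\tau)-\alpha(0)+\int_0^t\!\!\int_0^\tau u,$$
$$p[u]=\alpha'(t)+\int_0^\tau u(t,\tau')\,d\tau',\qquad q[u]=\beta'(\tau)+\int_0^t u(t',\tau)\,dt',$$
and $Z[u]=(x[u],p[u],q[u])$. The *defect* of $u$ is
$$\rho(u)=\iint_Q\operatorname{dist}\big(u,a(t,\tau,Z[u])\big)\,dt\,d\tau.$$
The same quantity for the convex hull $\operatorname{co}a$ is denoted by $\bar\rho(u)$. The solution set of (2.2) is $S=\{x[u]:\rho(u)=0\}$.

Let $h=1/N$, $N\ge2$. The discrete inclusion is
$$u_{ij}:=\frac{x_{i+1,j+1}-x_{i+1,j}-x_{i,j+1}+x_{ij}}{h^2}\in a(ih,jh,Z_{ij}),\qquad 0\le i,j<N,\tag{2.4}$$
where
$$Z_{ij}=\Big(x_{ij},\frac{x_{i+1,j}-x_{ij}}h,\frac{x_{i,j+1}-x_{ij}}h\Big),\qquad x_{i0}=\alpha(ih),\quad x_{0j}=\beta(jh).$$
We identify an array $(u_{ij})$ with the step function $u$ equal to $u_{ij}$ on the corresponding grid square. Then $x[u]$ interpolates $(x_{ij})$, and if $|u|\le L$,
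$$|Z[u]-Z_{ij}|\le Ch\quad\text{on the square }(i,j).\tag{2.5}$$
Let $S_h$ be the set of functions $x[u]$ arising from solutions of (2.4), and let $d_H$ be the Hausdorff distance in the uniform norm. We put
$$\varepsilon=h^\gamma\log(1/h).$$

The first lemma is a version of Filippov's theorem [8].

**Lemma 2.2.** *Under Condition 2.1 the following assertions hold.*

(a) *For every $u$ there is $\tilde u$ with $\rho(\tilde u)=0$ and $\|\tilde u-u\|_1\le C\rho(u)$.*

(b) *For every array $u$ with $|u|\le L$ there is a solution $\tilde u$ of (2.4) with $\|\tilde u-u\|_1\le C(\rho(u)+h)$.*

*Proof.* In the $L^1$ norm with weight $e^{-6L(t+\tau)}$, the operator $Z$ has Lipschitz constant at most $1/(2L)$. Put $u_0=u$, and let $u_{k+1}$ be a measurable selection of the points of $a(t,\tau,Z[u_k])$ nearest to $u_k$. The first difference $u_1-u_0$ has norm at most $\rho(u)$, and the norms of successive differences decrease by at least one half. The limit proves (a). For (b), use the same iteration with $Z_{ij}$ and the weight $e^{-6L(i+j)h}$, and estimate the first difference by (2.5). □

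The second lemma will dispose of nonconvexity. Put
$$\|u\|_*=\sup_\tau\Big\|\int_0^\tau u(\cdot,\tau')\,d\tau'\Big\|_1+\sup_t\Big\|\int_0^t u(t',\cdot)\,dt'\Big\|_1.$$
Then $\|x[u]-x[w]\|_\infty+\|Z[u]-Z[w]\|_1\le3\|u-w\|_*$.

**Lemma 2.3.** *Let $A_{ij}$, $0\le i,j<N$, be nonempty subsets of the ball $\{|u|\le L\}$, and let $w_{ij}\in\operatorname{co}A_{ij}$. Then there are $u_{ij}\in A_{ij}$ with $\|u-w\|_*\le Ch\log N$.*

*Proof.* We use the Shapley-Folkman lemma [18]: a point of a sum of convex hulls of sets in $R^d$ has a representation in which all but $d$ summands belong to the sets themselves.

Call an entry unfinished if it is not in $A_{ij}$. For $k=1,\dots,\lceil\log_2N\rceil$ in turn, cut the array into dyadic blocks of side $2^k$. The row and column sums of a block form a vector of dimension at most $2n2^k$. Hence we can change its unfinished entries inside their convex hulls, preserving these sums, so that at most $2n2^k$ remain unfinished. By the preceding stage, at most $4n2^k$ entries of the block are changed.

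For fixed $\tau$, only the blocks met by the horizontal line at height $\tau$ contribute to the change of $\int_0^\tau w\,d\tau'$. They contain at most $CN$ changed entries. The same holds for vertical lines, so each stage changes the array by at most $Ch$ in the norm $\|\cdot\|_*$. At the end at most $4nN$ entries are unfinished. Replace them by arbitrary points of $A_{ij}$, at a further cost $Ch$. □

## 3. Reduction of families of trajectories of ordinary differential inclusions

In this section $A(t,\tau,y)$, for $(t,\tau)\in Q$ and $y\in R^n$, is a nonempty *convex* compact subset of the ball $\{|u|\le L\}$. It is measurable in $\tau$ and $L$-Lipschitz in $(t,y)$. A *trajectory* is a pair $(t,v)$, with $t\in[0,1]$ and $v\in L^1([0,1];R^n)$, such that
$$v(\tau)\in A\Big(t,\tau,\int_0^\tau v\Big)\quad\text{a.e.}$$
By Filippov's theorem, or the iteration in Lemma 2.2, for any pair $(t,w)$ there is a trajectory $(t,\tilde w)$ with
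$$\|\tilde w-w\|_1\le C\int_0^1\operatorname{dist}\Big(w(\tau),A\Big(t,\tau,\int_0^\tau w\Big)\Big)d\tau.\tag{3.1}$$
For a finite family $\mathcal X=\{(t_i,v_i)\}$, with repetitions allowed, put
$$\Sigma_{\mathcal X}(t)=\sum_{t_i\le t}(1,v_i)\in R\times L^1 .$$

**Lemma 3.1.** *There is $K_0=K_0(n,L)$ with the following property. For every family $\mathcal X$ of $K\ge K_0$ trajectories there are families of trajectories $\mathcal Y,\mathcal X'$ with $2|\mathcal Y|+|\mathcal X'|=K$, $|\mathcal X'|\le 7K/8$, and*
$$\sup_t\|2\Sigma_{\mathcal Y}(t)+\Sigma_{\mathcal X'}(t)-\Sigma_{\mathcal X}(t)\|\le CK^{1-\gamma}\log K.\tag{3.2}$$

*Proof.* Put
$$D=\Big\lfloor \frac{c_0K^{1/(n+2)}}{\log K}\Big\rfloor,\qquad\delta=\frac1D,\qquad r=\big\lceil C_0\sqrt{\delta K\log K}\,\big\rceil,$$
and let $m$ be the largest multiple of $r$ not exceeding $\delta K$. We shall choose first $C_0$ large, then $c_0$ small, and then $K_0$ large. For large $K$,
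$$D\le r\le CK^{1-\gamma}\log K,\qquad K':=mD\ge K/2,\qquad r^2\ge C_0^2\,m\log K .$$
It suffices to bound the left side of (3.2) by $Cr$.

Order the trajectories by increasing $t_i$, and cut the first $K'$ into consecutive blocks $b=1,\dots,D$ of size $m$. The others go into $\mathcal X'$ unchanged. Let $\hat t_b$ be the largest $t_i$ in block $b$, and let $\ell_b$ be the difference between the largest and the smallest. Then $\sum\ell_b\le1$. Write $y_i(\tau)=\int_0^\tau v_i$.

*Step 1: the averaged flow.* Let $\psi$ be the probability density on $R^n$ proportional to $e^{-|y|/\delta}$. For block $b$ define
$$f_b(\tau,y)=\frac1m\sum_{i\in b}\psi(y-y_i(\tau)),\qquad \pi_i(\tau,y)=\frac{\psi(y-y_i(\tau))}{mf_b(\tau,y)},$$
$$\bar v_b=\sum_{i\in b}\pi_iv_i,\qquad\Gamma_b=\sum_{i\in b}\pi_i(v_i-\bar v_b)(v_i-\bar v_b)^{T}.$$
The field $\bar v_b$ is bounded and Lipschitz in $y$, uniformly in $\tau$, and $\partial_\tau f_b+\operatorname{div}(f_b\bar v_b)=0$. A weakly continuous family of probability measures solving the continuity equation with such a field is transported by its flow [2, Proposition 8.1.8]. So if $P'=\bar v_b(\tau,P)$ and $P(0)$ has density $\psi$, then $P(\tau)$ has density $f_b(\tau,\cdot)$. Consequently
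$$\mathsf E\,\bar v_b(\tau,P)=\frac1m\sum_{i\in b}v_i,\qquad\mathsf E\sum_{i\in b}\pi_i(\tau,P)|P-y_i|=\mathsf E|P(0)|=n\delta.\tag{3.3}$$
Put $\bar\Gamma_b(\tau)=\mathsf E\,\Gamma_b(\tau,P(\tau))$. Both $\Gamma_b$ and $\bar\Gamma_b$ lie between $0$ and $L^2\,\mathrm{Id}$.

*Step 2: cells.* For each $b$ and each $k=0,\dots,D-1$, split block $b$ into *cells* according to the cube of the lattice $\delta Z^n$ that contains $y_i(k\delta)$. Altogether there are at most $CD^{n+2}$ cells. For $k\delta\le\tau<(k+1)\delta$, let $v_i^\circ(\tau)$ be $v_i(\tau)$ minus the mean of the velocities at time $\tau$ over the cell of $i$. We claim that
$$\sum_{i\in b}v_i^\circ (v_i^{\circ})^T\preceq C_1m\bar\Gamma_b,\qquad C_1=e^{\sqrt n+L}.\tag{3.4}$$
Indeed, let $\mathcal C$ be a cell and $y_{\mathcal C}$ the centre of its cube. Then $\psi(y-y_{\mathcal C})\le C_1\psi(y-y_i(\tau))$ for $i\in\mathcal C$. The mean minimizes the sum of squared deviations, so for every $\xi\in R^n$,
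$$\sum_{i\in\mathcal C}\langle v_i^\circ,\xi\rangle^2\le\int\psi(y-y_{\mathcal C})\sum_{i\in\mathcal C}\langle v_i-\bar v_b,\xi\rangle^2dy\le C_1\sum_{i\in\mathcal C}\int\psi(y-y_i)\langle v_i-\bar v_b,\xi\rangle^2dy .$$
Summing over the cells gives (3.4).

*Step 3: feedback.* Let $\kappa=1/(2L^2)$. For $s\in R^{K'}$ define functions of $\tau$, linear in $s$, by
$$z_0=0,\qquad z_b=(\mathrm{Id}-\kappa\bar\Gamma_b)z_{b-1}+\sum_{i\in b}s_iv_i^\circ.\tag{3.5}$$
If the $s_i$ are independent random signs, the covariance matrix of $z_b(\tau)$ is at most $(C_1m/\kappa)\,\mathrm{Id}$. This follows by induction from (3.4) and the inequality
$$(\mathrm{Id}-\kappa\bar\Gamma_b)^2+\kappa\bar\Gamma_b\preceq \mathrm{Id}.$$
By Hoeffding's inequality we can therefore fix $C_0$ so that $\mathsf P(|z_b(\tau)|>r)\le2nK^{-3}$. Since $|z_b|\le2LK$,
$$\mathsf E|z_b(\tau)|^2\le Cr^2,\qquad\mathsf E\sum_b(|z_b(\tau)|-r)_+\le C.\tag{3.6}$$

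The damping term in (3.5) will be supplied by $r$ new trajectories in each block. Take independent copies $P_{b\nu}$, $\nu=1,\dots,r$, of the path $P$ of block $b$. Also divide the block into $r$ equal groups, and draw an index $i(b,\nu)$ uniformly from the $\nu$th group. All these choices are independent of each other and of $s$. Put
$$w_{b\nu}=\bar v_b(\tau,P_{b\nu})-\frac\kappa r\,\Gamma_b(\tau,P_{b\nu})z_{b-1},\qquad T_{b\nu}(\tau)=\frac\kappa r\int_0^\tau\Gamma_b(\cdot,P_{b\nu})z_{b-1}.$$
Then
$$\sum_\nu(w_{b\nu}-v_{i(b,\nu)})=-\kappa\bar\Gamma_bz_{b-1}+U_b+W_b,\tag{3.7}$$
where
$$U_b=\sum_\nu\big(\bar v_b(\tau,P_{b\nu})-v_{i(b,\nu)}\big),\qquad W_b=\frac\kappa r\sum_\nu\big(\bar\Gamma_b-\Gamma_b(\tau,P_{b\nu})\big)z_{b-1}.$$
For fixed $s$ and $\tau$, the pairs $(U_b,W_b)$ are independent and have mean zero. Moreover, $\mathsf E|U_b|^2\le Cr$ and $\mathsf E|W_b|^2\le C|z_{b-1}|^2/r$. Put
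$$X_{b\nu}=|P_{b\nu}(0)|+\int_0^1\sum_{i\in b}\pi_i(\tau,P_{b\nu})|P_{b\nu}-y_i|\,d\tau,$$
$$\begin{aligned}\Psi(s)=\sum_{b,\nu}X_{b\nu}+\int_0^1\Big\{&\sum_b(|z_b|-r)_++\max_b\Big|\sum_{b'\le b}U_{b'}\Big|\\&+\max_b\Big|\sum_{b'\le b}W_{b'}\Big|+\max_{b,k}\Big|\sum_{i\in b,\ i\le k}s_i(1,v_i)\Big|\Big\}d\tau .\end{aligned}$$
Take expectations over all the random choices, including $s$. The first term gives $2nr$ by (3.3), and the second at most $C$ by (3.6). The third and fourth give at most $C\sqrt{Dr}$, by Doob's maximal inequality and (3.6). The last gives at most $C\sqrt{m\log K}$, by Hoeffding's inequality. Thus $\mathsf E\Psi\le C_2r$.

Fix the paths and indices so that the mean of $\Psi$ over $s$ is at most $C_2r$. Then $\Psi(s)\le2C_2r$ for at least half of all sign vectors. Note that $\Psi$ is a convex even function of $s$.

*Step 4: partial colouring.* For each of these sign vectors record the following integers:

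1. the sum of $s_i$ over each cell;
2. the signs $s_{i(b,\nu)}$;
3. the integer parts of the coordinates of $DT_{b\nu}(k\delta)$, $k=1,\dots,D$.

Each integer takes at most $K^2$ values when $K$ is large. The logarithm of the number of records is therefore at most
$$C(D^{n+2}+D^2r)\log K\le C\big(c_0^{n+2}+C_0c_0^{3/2}\big)K,$$
with $C$ independent of $c_0$. Choose $c_0$ so that there are at most $2^{K'/10}$ records.

Some record is then shared by at least $2^{0.9K'-1}$ vectors. A Hamming ball of radius $K'/4$ has at most $2^{0.82K'}$ points. So two of these vectors, $s'$ and $s''$, differ in more than $K'/4\ge K/8$ places. From now on $s=(s'-s'')/2$. This vector has entries $0,\pm1$, at least $K/8$ of them nonzero. Its sum over every cell is zero, and
$$s_{i(b,\nu)}=0,\qquad|T_{b\nu}(k\delta)|\le\sqrt n\,\delta,\qquad\Psi(s)\le2C_2r.\tag{3.8}$$

*Step 5: the new trajectories.* Put $\theta_b=r^{-1}\int_0^1(|z_{b-1}|-r)_+d\tau$. By (3.8), $\sum_b\theta_b\le C$, and $|T_{b\nu}(\tau)|\le C(\delta+\theta_b)$ for all $\tau$. Also
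$$\int_0^\tau w_{b\nu}=P_{b\nu}(\tau)-P_{b\nu}(0)-T_{b\nu}(\tau).$$
Let $\zeta(\tau)$ be the projection of $z_{b-1}(\tau)/r$ onto the unit ball. Up to an error $C\theta_b$ in $L^1$, the function $w_{b\nu}$ equals
$$\bar v_b-\kappa\Gamma_b\zeta=\sum_{i\in b}\pi_i\big(1-\kappa\langle v_i-\bar v_b,\zeta\rangle\big)v_i,$$
evaluated along $P_{b\nu}$. The coefficients lie in $[0,2\pi_i]$ and sum to one. Since $A$ is convex-valued and Lipschitz, the right side of (3.1) for the pair $(\hat t_b,w_{b\nu})$ is at most $C(\ell_b+\delta+\theta_b+X_{b\nu})$. Hence there are trajectories $(\hat t_b,\tilde w_{b\nu})$ with
$$\sum_{b,\nu}\|\tilde w_{b\nu}-w_{b\nu}\|_1\le Cr.\tag{3.9}$$

Let $\mathcal Y$ consist of the trajectories with $s_i=1$. Put those with $s_i=0$ into $\mathcal X'$, replacing the one with index $i(b,\nu)$ by $(\hat t_b,\tilde w_{b\nu})$. The assertions on cardinalities hold because $\sum s_i=0$.

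Since the cell sums vanish, $\sum_{i\in b}s_i(1,v_i)=(0,\sum_{i\in b}s_iv_i^\circ)$. By (3.5) and (3.7), a complete block contributes
$$\big(0,\ z_b-z_{b-1}+U_b+W_b\big)$$
to the expression in (3.2), apart from the errors (3.9). The sum of these contributions over the first $b$ blocks has norm at most $r+\Psi(s)$. For a given $t$ there is at most one incomplete block, and it contributes at most $\Psi(s)+Cr$. This proves (3.2). □

**Theorem 3.2.** *Let $A$ be as above, let $u$ be a Borel function with $|u|\le L$, and put*
$$\rho_0=\iint_Q\operatorname{dist}\Big(u,A\Big(t,\tau,\int_0^\tau u(t,\tau')\,d\tau'\Big)\Big)dt\,d\tau.$$
*Then there are trajectories $(ih,v_i)$, $0\le i<N$, such that the function $\tilde u(t,\cdot)=v_i$, $ih\le t<(i+1)h$, satisfies*
$$\sup_t\Big\|\int_0^t(\tilde u-u)(t',\cdot)\,dt'\Big\|_1\le C(\rho_0+\varepsilon).$$

*Proof.* Given a family $\mathcal X$ of even size $K$, apply Lemma 3.1 to $\mathcal X$, then to $\mathcal X'$, and so on. When fewer than $K_0$ trajectories remain, select any half of them. Together with the successive families $\mathcal Y$, they form a family $\mathcal Y^*$ of size $K/2$. The bounds (3.2) decrease geometrically, so
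$$\sup_t\Big\|\frac2K\Sigma_{\mathcal Y^*}(t)-\frac1K\Sigma_{\mathcal X}(t)\Big\|\le CK^{-\gamma}\log K.\tag{3.10}$$

Now take $K=2^kN\ge N^2$. Choose independent uniform points $t_i\in[i/K,(i+1)/K]$, and correct each pair $(t_i,u(t_i,\cdot))$ to a trajectory by (3.1). The expected mean of the right sides of (3.1) is $C\rho_0$. By Doob's inequality, some choice gives a family $\mathcal X$ with
$$\sup_t\Big\|\frac1K\Sigma_{\mathcal X}(t)-\Big(t,\int_0^tu(t',\cdot)\,dt'\Big)\Big\|\le C(\rho_0+K^{-1/2}).$$
Apply (3.10) $k$ times. We obtain $N$ trajectories, with $t_0\le\dots\le t_{N-1}$, for which the corresponding supremum is at most $C(\rho_0+\varepsilon)$. The first component of this estimate shows that $|t_i-ih|\le C(\rho_0+\varepsilon)$. By (3.1), we may move $t_i$ to $ih$ and change $v_i$ by at most $C(\rho_0+\varepsilon)$ in $L^1$. The assertion follows. □

## 4. Error of the discrete approximation and problems with state constraints

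**Theorem 4.1.** *Under Condition 2.1, for every $n\ge1$ and $h=1/N\le1/2$,*
$$d_H(S,S_h)\le Ch^{\frac{n+3}{2n+4}}\log\frac1h .$$
*Moreover, every element of $S_h$ lies within $Ch$ of an element of $S$.*

*Proof.* A discrete solution has defect at most $Ch$ by (2.5), so the second assertion follows from Lemma 2.2(a).

Let $x[u]\in S$, where $|u|\le L$ everywhere. The functions $x[u]$ and $q[u]$ are Lipschitz in $t$. Hence Theorem 3.2 applies, with a larger $L$, to
$$A(t,\tau,y)=\operatorname{co}a\big(t,\tau,x[u],\alpha'(t)+y,q[u]\big),$$
and here $\rho_0=\bar\rho(u)=0$. It gives a function $u_1$, independent of $t$ on each grid interval, with
$$\sup_t\|(q[u_1]-q[u])(t,\cdot)\|_1\le C\varepsilon.$$
It follows that $\|x[u_1]-x[u]\|_\infty\le C\varepsilon$ and $\bar\rho(u_1)\le C\varepsilon$.

Repeat this step for $u_1$ with $t$ and $\tau$ interchanged; now $\rho_0=\bar\rho(u_1)$. We get $u_2$, independent of $\tau$ on each grid interval, with
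$$\sup_\tau\|(p[u_2]-p[u_1])(\cdot,\tau)\|_1\le C\varepsilon,\qquad\bar\rho(u_2)\le C\varepsilon.\tag{4.1}$$

Let the array $u_3$ be obtained by averaging $u_2$ in $t$ over the grid intervals. Then $|q[u_3]-q[u_2]|\le Ch$. This averaging is a contraction in $L^1$ and leaves $u_1$ unchanged, so the first inequality in (4.1) holds for $u_3$ as well. Therefore
$$\|u_3-u_2\|_*\le C\varepsilon,\qquad\|x[u_3]-x[u]\|_\infty\le C\varepsilon.$$

Put $A_{ij}=a(ih,jh,Z_{ij})$, where $Z_{ij}$ corresponds to $u_3$. By (2.5) and (4.1), the integral over $Q$ of the distance from $u_2$ to the sets $\operatorname{co}A_{ij}$ is at most $C\varepsilon$. By Jensen's inequality the same is true of $u_3$. Project its entries onto $\operatorname{co}A_{ij}$ and apply Lemma 2.3. We get an array $u_4$ with entries in $A_{ij}$ and $\|u_4-u_3\|_*\le C\varepsilon$. Thus $\rho(u_4)\le C\varepsilon$, and Lemma 2.2(b) gives a discrete solution within $C\varepsilon$ of $x[u]$. □

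Let $V(\lambda)$ be the infimum in (2.1)–(2.3). Let $V_h(\lambda)$ be the infimum of $h^2\sum_{i,j<N}g(ih,jh,x_{ij})$ over the solutions of (2.4) that satisfy (2.3) at the nodes. The infimum over the empty set is $+\infty$.

**Theorem 4.2.** *Let Condition 2.1 hold, and let $g,\varphi$ be locally Lipschitz. Then for all $\lambda$,*
$$V(\lambda+Ch)-Ch\le V_h(\lambda)\le V(\lambda-C\varepsilon)+C\varepsilon.\tag{4.2}$$
*For almost every $\lambda$ with $V(\lambda)<\infty$ there is $C_\lambda$ such that, for all small $h$,*
$$-C_\lambda h\le V_h(\lambda)-V(\lambda)\le C_\lambda h^\gamma\log(1/h).\tag{4.3}$$

*Proof.* All functions in $S\cup S_h$ are uniformly bounded and uniformly Lipschitz. Passing between the nodes and $Q$ therefore changes the cost and the maximum of $\varphi$ by at most $Ch$. Now (4.2) follows from Theorem 4.1. The function $V$ is nonincreasing and bounded below, so it is differentiable at almost every point where it is finite. At each such point (4.2) implies (4.3). □

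*Remark 4.3.* Suppose that $a$ does not depend on $x_t,x_\tau$, as in the continuous problem of [11]. Then in the proof of Theorem 4.1 one may take for $u_3$ the averages of $u$ over the grid squares. This gives the error $Ch\log(1/h)$, and $Ch$ if $a$ is convex-valued. The loss of order is thus caused by the first derivatives.

## 5. Sharpness of the order for convex-valued inclusions

In this section $n\ge2$, and constants depend only on $n$. The example forces the characteristics of a nearly optimal solution to follow many different paths. One family of characteristics tests a family that crosses it, which in turn tests a third, and so on.

The tests use the following known property of random sign matrices (see, for example, [10]). We include the short proof.

**Lemma 5.1.** *There is an absolute constant $r$, a power of two, such that for every $m\ge1$ some $rm\times m$ matrix $B$ with entries $\pm1$ satisfies*
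$$\sum_j\nu_j|(By)_j|\ge\frac{|y|}{10},\qquad y\in R^m,\tag{5.1}$$
*for every nonnegative vector $\nu$ within $\ell^1$ distance $10^{-3}$ of the uniform distribution.*

*Proof.* Choose the entries independently and uniformly. For a unit vector $y$, the variables $(By)_j$ are independent and subgaussian, with second moment $1$ and fourth moment at most $3$. Hence $\mathsf E|(By)_j|\ge3^{-1/2}$. By Bernstein's inequality, the mean over $j$ of $|(By)_j|$ is at least $1/2$ and that of $(By)_j^2$ is at most $4$, except with probability $2e^{-crm}$.

For large $r$, some $B$ satisfies both bounds on a $1/10$-net of the sphere with at most $21^m$ points. Then for all $y$ the quadratic mean of $(By)_j$ is at most $3|y|$, and the mean of $|(By)_j|$ is at least $|y|/5$. By the Cauchy-Schwarz inequality, passing from uniform weights to $\nu$ lowers the latter mean by at most $3\cdot10^{-3/2}|y|<|y|/10$. □

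Let $Q'=[0,n+4]^2$. A *process* is a triple $(u,p,q)$ of Borel functions on $Q'$ such that $u\in[-15,15]^n$ and
$$p(t,\tau)=p(t,0)+\int_0^\tau u(t,\tau')\,d\tau',\qquad q(t,\tau)=q(0,\tau)+\int_0^tu(t',\tau)\,dt'.$$
We call $p(t,\cdot)$ the *state* of the vertical line $t$, and $q(\cdot,\tau)$ the state of the horizontal line $\tau$. The initial states are free.

**Lemma 5.2.** *For every sufficiently large power of two $D$ there is a function $G_D(t,\tau,p,q,w)$ on $R^2\times R^{2n}\times[-15,15]$, with values in $[0,1]$, which vanishes for $(t,\tau)\notin Q'$, is convex in $w$, and is $C$-Lipschitz. The functional*
$$J=\iint_{Q'}\big(G_D(t,\tau,p,q,u^1)+|u^n|\big)\,dt\,d\tau$$
*has the following properties.*

(a) *It takes arbitrarily small values on processes with $u^n=0$ and initial states in $[0,41]^n$.*

(b) *If $[0,n+4]$ can be cut into at most $c_1D^{n+2}$ intervals on each of which $p(t,\cdot)$ is independent of $t$, then $J\ge cD^{-(n+3)/2}$.*

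*The positive constants $C,c,c_1$ do not depend on $D$.*

*Proof. Step 1: construction.* Let $\delta=1/D$ and $I_k=[k+1,k+2]$, $k=0,\dots,n+1$. Cut each $I_k$ into $D$ *slots* of length $\delta$. The middle fifth of a slot is its *core*. Define two $\delta$-periodic trapezoidal functions, with slopes $0,\pm5/\delta$:

- $\chi$ equals $1$ on the core and $0$ on the first and last fifths of a slot;
- $\chi_1$ equals $1$ on the middle three fifths and $0$ at the ends of a slot.

*Family $k$* consists of the vertical lines $t\in I_k$ if $n+1-k$ is even, and of the horizontal lines $\tau\in I_k$ otherwise. Formulas for family $k$ are written for the vertical case. In the horizontal case $(t,p)$ and $(\tau,q)$ are to be interchanged.

Let $r$ be as in Lemma 5.1, and put $\Lambda=D/r$ and $m_k=(\Lambda/r)^{k-1}$. Let $\Omega_0$ be a single point, and let
$$\Omega_k=\{1,\dots,m_k\}\times\{1,\dots,\Lambda\},\qquad k\ge1.$$
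The elements of $\Omega_k$ are called *letters*. We have $|\Omega_k|\le D^k$ and $|\Omega_{n+1}|=r^{-2n-1}D^{n+1}$. Choose sign matrices satisfying (5.1): a $D\times\Lambda$ matrix $E$, and $|\Omega_{k-1}|\times m_k$ matrices $B_k$ with rows indexed by $\Omega_{k-1}$. For $k\ge2$ this is possible because $|\Omega_{k-1}|=rm_k$. For $k=1$ take $B_1=(1)$.

To each letter $\omega\in\Omega_k$ and sign $s=\pm1$ we attach a path $\xi_{\omega s}(\tau)$ in $R^n$, called a *track* of family $k$. For $k\le n$ the tracks are constant, and are distinct points of $20\delta Z^n\cap[0,40]^n$. For $k=n+1$, choose distinct points $\sigma_b$, $b\le m_{n+1}$, of the same set. For $\omega=(b,l)$ and either sign put
$$\xi_{\omega s}(\tau)=\sigma_b+l\delta^2\mathbf e_n+3\delta W_l(\tau)\mathbf e_1.\tag{5.2}$$
Here $\mathbf e_1,\mathbf e_2,\dots$ are the coordinate vectors, $W_l=E_{jl}\chi_1$ on the $j$th slot of $I_n$, and $W_l=0$ outside $I_n$. Let $d_k(\tau,p)$ be the smaller of $\delta$ and the distance from $p$ to the tracks of family $k$ at time $\tau$.

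For $k\ge1$, define the *reading* of the letter $(b,l)\in\Omega_k$ in slot $j$ of $I_{k-1}$ as
$$Y_j(b,l)=E_{jl}\,\mathbf e_b\in R^{m_k},$$
and let $\bar Y_j$ be its mean over $\Omega_k$. On the part of this slot where $\chi>0$, the tracks of family $k$ are at rest, and tracks with different readings are at least $6\delta$ apart. So we may define
$$H_{kj}(p,q)=s'\big[B_k(Y_j(\omega)-\bar Y_j)\big]_{\omega'}\tag{5.3}$$
whenever $p$ is within $\delta$ of a track of family $k$ with letter $\omega$, and $q$ is within $\delta$ of the track $\xi_{\omega's'}$ of family $k-1$. This function is bounded by $2$ and is $\delta^{-1}$-Lipschitz. Extend it to $R^{2n}$ with the same bounds.

Let $\zeta$ be a fixed Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $[1,n+3]^2$ and to $0$ outside $Q'$. Let $j(\tau)$ be the number of the slot containing $\tau$. Put
$$\begin{aligned}G_D=\zeta\Big\{&\sum_{k=0}^{n+1}\mathbf 1_{I_k}(t)\chi(t)\,d_k(\tau,p)\\&+\delta\sum_{k=1}^{n+1}\mathbf 1_{I_k}(t)\mathbf 1_{I_{k-1}}(\tau)\chi(t)\chi(\tau)\,\big|w-H_{k,j(\tau)}(p,q)\big|\Big\}.\end{aligned}$$
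The factors multiplying the functions $\chi$ are bounded by $C\delta$ and are $C$-Lipschitz within slots, and $\chi$ vanishes near the ends of the slots. This gives the required bound and Lipschitz constant. Convexity in $w$ is clear.

*Step 2: proof of* (a). Cut each fifth of each slot into short equal periods. In every period of $I_k$, give subintervals of equal length to all pairs $(\omega,s)$. Start each line of family $k$ on its track, and start all other lines at $0$. Take $u=u^1\mathbf e_1$, defined as follows.

- Where lines of families $k$ and $k-1$ cross and $\chi(t)\chi(\tau)>0$, let $u^1$ be the right side of (5.3) for their tracks.
- Where $t\in I_{n+1}$, $\tau\in I_n$ and $\chi(\tau)=0$, let $u^1=3\delta W_l'(\tau)$, where $(b,l)$ is the letter of $t$.
- Elsewhere let $u^1=0$.

The right side of (5.3) has mean zero both over $s'$ and over $\omega$. So the values of the first kind integrate to zero over each period, in either direction. The values of the second kind move family $n+1$ along its tracks. The horizontal lines that they disturb have $\chi(\tau)=0$, and there $G_D$ does not depend on $q$. As the period tends to zero, the states of all lines of the families with $\chi>0$ therefore approach their tracks uniformly. Hence $J\to0$.

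*Step 3: assigning letters to an arbitrary process.* Suppose that
$$J\le\eta D^{-(n+3)/2},\tag{5.4}$$
where $\eta$ is small. From now on we consider only the lines of family $k$ that pass through cores of $I_k$. For such a line put
$$J(t)=\int_1^{n+3}(G_D+|u^n|)\,d\tau\ge\int_1^{n+3}(d_k+|u^n|)\,d\tau .$$
Along the line, $d_k$ is $C$-Lipschitz. So there is $c_2\in(0,1/4]$ with the following property: if $d_k=\delta$ at some point of an interval of length at least $\delta/5$, then the integral of $d_k$ over that interval is at least $c_2\delta^2$. Call the line *steady* if $J(t)<c_2\delta^2$. On a steady line, $d_k<\delta$ throughout $[1,n+3]$.

Assign to each line the track $\xi$ of its family that minimizes the left side of (5.5) below, taking the first in a fixed order in case of a tie. Let $\omega(t)$ be its letter. We claim that
$$\operatorname{meas}\{\tau\in[1,n+3]:|p(t,\tau)-\xi(\tau)|\ge\delta\}\le CD^2J(t).\tag{5.5}$$
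For a line that is not steady this is trivial. For $k\le n$, the state of a steady line stays within $\delta$ of a single track by continuity, and the set in (5.5) is empty. For $k=n+1$, it stays near a single point $\sigma_b$, and $p^n$ varies by less than $\delta^2/4$. By (5.2), the nearest track is then the same at all times when $d_k<\delta^2/4$. The other times have measure at most $4D^2J(t)$. This proves (5.5).

Let $\phi_i$ be the symmetric triangular probability density on the $i$th core of the interval under consideration. Then $\phi_i\le CD$ and $|\phi_i'|\le CD^2$. Let $\mu_i^k$ be the distribution of the letters of family $k$ under $\phi_i$, and let $\bar\mu^k$ be the uniform distribution on $\Omega_k$. Writing $\operatorname{av}$ for arithmetic means over slots, put
$$\Delta_k=\operatorname{av}_i\|\mu_i^k-\bar\mu^k\|_1.$$
Clearly $\Delta_0=0$.

*Step 4: each family forces the next to be nearly uniform.* We show that, for small $\eta$ and $1\le k\le n+1$,
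$$\Delta_{k-1}\le10^{-7}\quad\Longrightarrow\quad\Delta_k\le C\eta.\tag{5.6}$$
The index $i$ will number the slots of $I_k$, and $j$ those of $I_{k-1}$.

Call a line $t$ of family $k$ *readable in $j$* if $d_k<\delta$ throughout core $j$. By continuity, all tracks that come within $\delta$ of its state during this core then have the same reading. Denote it by $Y(t,j)$. For an unreadable line put $Y(t,j)=Y_j(\omega(t))$. Let $\theta_{ij}$ be the $\phi_i$-measure of the lines unreadable in $j$. A line is unreadable in at most $D^2J(t)/c_2$ slots, so
$$\operatorname{av}_{i,j}\theta_{ij}\le CDJ.\tag{5.7}$$
Put
$$y_{ij}=\int\phi_i(t)Y(t,j)\,dt-\bar Y_j,\qquad z_{ij}=\int\phi_i(t)Y_j(\omega(t))\,dt-\bar Y_j.$$
If $Y(t,j)\ne Y_j(\omega(t))$, the whole of core $j$ belongs to the set in (5.5). Hence
$$\operatorname{av}_{i,j}\|y_{ij}-z_{ij}\|_1\le CD^2J.\tag{5.8}$$

Take a steady line $\tau$ of family $k-1$ in core $j$, with constant track $\xi=\xi_{\omega's'}$. For $t$ in core $i$ we have $|q-\xi|<\delta$ and
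$$G_D\ge|q-\xi|+\delta|u^1-H_{kj}|.$$
Using (5.3), and then integrating $u^1=\partial_t(q^1-\xi^1)$ by parts, we find
$$\begin{aligned}|(B_ky_{ij})_{\omega'}|&\le4\theta_{ij}+\Big|\int\phi_iH_{kj}\,dt\Big|\\&\le4\theta_{ij}+\int\phi_i|u^1-H_{kj}|\,dt+\int|\phi_i'|\,|q-\xi|\,dt\\&\le4\theta_{ij}+CD^2\int_{\text{core }i}G_D\,dt.\end{aligned}$$
Let $\nu_j(\omega')$ be the $\phi_j$-measure of the steady lines with letter $\omega'$. Integrate the last inequality over these lines, average over $i,j$, and use (5.7). This gives
$$\operatorname{av}_{i,j}\sum_{\omega'}\nu_j(\omega')|(B_ky_{ij})_{\omega'}|\le CDJ.\tag{5.9}$$

The lines that are not steady have measure at most $D^2J/c_2\le C\eta$. So for small $\eta$,
$$\operatorname{av}_j\|\nu_j-\bar\mu^{k-1}\|_1\le\Delta_{k-1}+C\eta\le10^{-6}.$$
Let $\mathcal G$ be the set of $j$ with $\|\nu_j-\bar\mu^{k-1}\|_1\le10^{-3}$. It omits at most $10^{-3}D$ slots. For $j\in\mathcal G$ apply (5.1) to $B_k$ in (5.9). Since $\|y\|_1\le D^{n/2}|y|$ in $R^{m_k}$, we obtain, together with (5.8),
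$$\operatorname{av}_{i,j}\mathbf 1_{\mathcal G}(j)\|z_{ij}\|_1\le C(D^{n/2+1}+D^2)J\le CD^{n/2+1}J.\tag{5.10}$$
The last step uses $n\ge2$.

On the other hand, the $b$th coordinate of $z_{ij}$ is $(Ef_{ib})_j$, where $f_{ib}=(\mu_i^k-\bar\mu^k)(b,\cdot)\in R^\Lambda$. Apply (5.1) to $E$ with the weights $\delta\mathbf 1_{\mathcal G}$. The left side of (5.10) is then at least
$$\frac1{10}\operatorname{av}_i\sum_b|f_{ib}|\ge\frac{\Delta_k}{10\sqrt D}.$$
Thus $\Delta_k\le CD^{(n+3)/2}J\le C\eta$, which is (5.6).

*Step 5: proof of* (b). Fix $\eta$ so small that (5.6) holds and its conclusion gives $\Delta_k\le10^{-7}$. By induction, (5.4) implies $\Delta_{n+1}\le10^{-7}$.

Family $n+1$ is vertical, and $\omega(t)$ is determined by the path $p(t,\cdot)$. If this path is independent of $t$ on each of $M$ intervals, the supports of the $D$ measures $\mu_i^{n+1}$ have total size at most $M+D$. Therefore
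$$\Delta_{n+1}\ge1-\frac{M+D}{D|\Omega_{n+1}|}\ge\frac12,$$
provided that $M\le c_1D^{n+2}$ with $c_1$ small and $D$ large. So (5.4) is impossible, and (b) is proved. □

**Theorem 5.3.** *For every $n\ge2$ there is a convex-valued mapping $a$ satisfying Condition 2.1, with $\alpha=\beta=0$, such that for all small $h=1/N$,*
$$d_H(S,S_h)\ge c\,h^{\frac{n+3}{2n+4}}\Big(\log\frac1h\Big)^{-6}.\tag{5.11}$$
*For a suitable smooth function $g$, linear in $x$, the same lower bound holds for the error $V_h-V$ in the optimal value of the problem without state constraints.*

*Proof.* Choose disjoint intervals $[t_k,t_k+(n+4)\lambda_k]\subset[2/3,5/6]$, $k\ge k_0$, with $\lambda_k=ck^{-2}\le1/41$ and $k_0$ large. Let $Q_k$ be their Cartesian squares, and put
$$G(t,\tau,p,q,w)=\sum_{k\ge k_0}\lambda_kG_{2^k}\Big(\frac{t-t_k}{\lambda_k},\frac{\tau-t_k}{\lambda_k},\frac p{\lambda_k},\frac q{\lambda_k},w\Big).$$
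The terms are nonnegative, have disjoint supports, and have a common Lipschitz constant. So $G$ is Lipschitz. It is also convex in $w$, and $0\le G\le1$.

Let $\vartheta:Q\to[0,15]$ be Lipschitz, equal to $15$ for $\min(t,\tau)\le1/3$ and to $0$ for $\min(t,\tau)\ge1/2$. Define
$$a(t,\tau,x,p,q)=\big\{u\in[-15,15]^n:\ u^n\ge G(t,\tau,p,q,u^1)-\vartheta(t,\tau)\big\}.$$
These sets are nonempty, convex and compact. The mapping is Lipschitz, because a change of the arguments can be compensated by raising $u^n$.

Take a smooth $\Phi\ge0$, supported in $(1/2,1)$ and equal to $1$ on $[2/3,5/6]$. Put $g=\Phi'(t)\Phi'(\tau)x^n$. Integration by parts gives
$$I(x[u])=\iint_Q\Phi(t)\Phi(\tau)u^n\,dt\,d\tau .$$
In particular, $I\ge0$ on $S$.

We show that $V=0$. In finitely many squares $Q_k$ place rescaled processes from Lemma 5.2(a). Their initial states $p_0(t),q_0(\tau)$ lie in $[0,1]^n$. Produce them by taking $u=3p_0(t)$ for $\tau\le1/3$ on the corresponding vertical lines, and $u=3q_0(\tau)$ for $t\le1/3$ on the horizontal ones. Put $u=0$ elsewhere. Then $I(x[u])=0$ and $\rho(u)\le\iint_QG$. The last integral can be made arbitrarily small, by Lemma 5.2(a) and because the unused squares have small total area. Lemma 2.2(a) now gives $V=0$.

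Let $u$ be any discrete solution. By (2.5), $u^n+Ch\ge G\ge0$ a.e. on $[1/2,1]^2$, where $G$ is evaluated along $p[u],q[u],u^1$. Hence for every $k$,
$$2I(x[u])+Ch\ge\iint_{Q_k}(G+|u^n|)\,dt\,d\tau\ge\lambda_k^3J_k,$$
where $J_k$ is the functional of Lemma 5.2 for the process rescaled from $Q_k$ to $Q'$.

The path $p[u](t,\cdot)$ is independent of $t$ on each of the $N$ grid intervals. Take the least $k$ for which $D=2^k$ satisfies $N\le c_1D^{n+2}$. For large $N$ we have $k\ge k_0$, $D\le CN^{1/(n+2)}$ and $\lambda_k\ge c(\log N)^{-2}$. Lemma 5.2(b) yields
$$I(x[u])\ge cN^{-\gamma}(\log N)^{-6}-Ch.$$
The discrete cost differs from $I$ by at most $Ch$, and $\gamma<1$. This proves the bound for $V_h-V$. Since $I$ is Lipschitz in the uniform norm and $\inf_SI=0$, it also proves (5.11). □

*Remark 5.4.* Lemma 5.2(b) uses neither the uniformity of the grid nor discretization in $\tau$. In the example, $I(x)\ge cN^{-\gamma}(\log N)^{-6}$ holds, for large $N$, for every exact solution whose mixed derivative is independent of $t$ on each interval of some partition of $[0,1]$ into $N$ intervals. So adapting a product grid, or integrating exactly between its nodes, does not raise the order while $x_{t\tau}$ remains piecewise constant.

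*Remark 5.5.* Theorems 4.1 and 5.3 show that, for $n\ge2$, the number (1.1) is the supremum of the orders of convergence valid for all inclusions satisfying Condition 2.1. They do not determine the exact power of the logarithm, the exact order for $n=1$, or the order for mappings smoother than Lipschitz.
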